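\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Oh}{\mathcal{O}}

\title{\LARGE \bf Discrete-Time Event-Triggered Extremum Seeking:\\
A Short Stability Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies and corrects the stability theorem of Rodrigues, Oliveira, Krsti\'c and Allg\"ower for discrete-time event-triggered extremum seeking on a scalar quadratic map. Exponential stability of the average system follows, with the original rate and hypotheses, from the triangle inequality and convexity. One change of variable handles the non-average loop, with no averaging theorem. For small dither amplitude $a$ and step $\epsilon$, it gives the original input and output estimates on horizons of $\Oh(1/\epsilon)$ iterations for every admissible trigger. It gives them for all iterations when the relative triggering threshold is $\Oh(a^2)$. Some restriction is necessary: for a fixed admissible threshold, a counterexample shows that these estimates can fail on the infinite horizon.
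\end{abstract}

\section{Introduction}

This paper revisits the discrete-time event-triggered extremum seeking (ES) scheme of Rodrigues, Oliveira, Krsti\'c and Allg\"ower \cite{ROKA}. The scheme forms the classical gradient estimate \cite{KW} and transmits it when the relative error of the held value exceeds a threshold $\eta$, as in \cite{T,EDK}. Theorem~1 of \cite{ROKA} asserts exponential stability of an average system, a lower bound on the intervals between events, and convergence of the actual input to within $\Oh(a+\epsilon)$ of the optimizer. Here $a$ is the dither amplitude and $\epsilon$ is the step.

The argument of \cite{ROKA}, and that of its multivariable sequel \cite{MV}, is a Lyapunov computation followed by an appeal to discrete-time averaging \cite{BFS}. Closest in method to the present paper is the work of Rodrigues, Oliveira, Krsti\'c and Jiang \cite{SG1,SG2}, which treats a continuous-time loop with an offset in the trigger and avoids averaging theorems. They subtract a primitive of the oscillating term, derive a Lyapunov inequality over one period, and close the loop by small gain. Their residual set already contains a term of the type $\eta/a$ that appears below. Constructive estimates for discrete-time ES without a trigger are given in \cite{YF}.

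The proof here uses two scalar recursions. The average system contracts at every step. The actual loop becomes a perturbed linear recursion with a constant coefficient after one polynomial substitution, and a geometric sum finishes the estimate. No Lyapunov function, estimate over a period, or small-gain argument is needed. Near-identity substitutions are the classical device behind averaging \cite[Ch.~10]{Khalil}, and treating the hold error as a disturbance of the exact loop is the viewpoint of \cite{SG1,SG2}.

The assertions of \cite{ROKA} about the average system are proved in full. Its non-average estimates are proved for small $a$ and $\epsilon$, with the same rates and prefactors, in two cases. The first is a bounded interval of the time $\epsilon k$, which is the range for which \cite{ROKA} invokes averaging. The second is the infinite horizon with $\eta=\Oh(a^2)$. \emph{We do not prove these estimates for all $k$ and all admissible thresholds, because that statement is false.} Section~\ref{sec:counter} gives a counterexample, which the stability proof does not use.

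\section{Preliminaries}

\textbf{Notation.} For a sequence $f$, we write $\Delta f[k]=f[k+1]-f[k]$, and omit $k$ when it is clear. The symbol $\Oh(\delta)$ denotes a quantity of modulus at most $C\delta$ for all sufficiently small $a,\epsilon>0$. The constant $C$ may depend on the fixed data $Q^*,H^*,K,\omega,R,L$ introduced below, but not on $a,\epsilon,k,\sigma,\alpha$.

Summing a geometric series gives, for $0<\phi\le\pi$,
\begin{equation}
\Big|\sum_{j=0}^{k-1}\exp(\mathrm{i}\phi j)\Big|
\le\frac{1}{\sin(\phi/2)}\le\frac{\pi}{\phi}. \label{eq:geom}
\end{equation}

\section{Problem Formulation}

Let $a,\omega,\epsilon>0$, $H^*\ne0$ and $s[k]=\sin(\omega\epsilon k)$. In terms of the estimation error $\tilde\theta$, the input and output of the map are
\begin{align}
\theta[k]&=\theta^*+\tilde\theta[k]+as[k], \label{eq:theta}\\
y[k]&=Q^*+\tfrac12H^*(\theta[k]-\theta^*)^2. \label{eq:y}
\end{align}
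The gradient estimate $\hat G=asy$ expands as
\begin{equation}
\hat G=as\,p(\tilde\theta)+a^2H^*s^2\tilde\theta+\tfrac12a^3H^*s^3,
\label{eq:G}
\end{equation}
where $p(x)=Q^*+\frac12H^*x^2$. The analysis in \cite{ROKA} drops the quadratic term, which amounts to taking $p\equiv Q^*$. Everything below holds for both choices of $p$.

\subsection{Tuning Law}

Given triggering instants $0=k_0<k_1<\cdots$, the loop is
\begin{equation}
\Delta\tilde\theta[k]=-\epsilon K\hat G[k_l]
=-\epsilon K(\hat G[k]+e[k]) \label{eq:loop}
\end{equation}
for $k_l\le k<k_{l+1}$, where $e[k]=\hat G[k_l]-\hat G[k]$.

\subsection{Event-Triggering Mechanism}

For design parameters $\sigma\in(0,1)$ and $\alpha>0$, put
\begin{gather*}
\mu=\tfrac12\epsilon a^2H^*K,\qquad r=|1-\mu|,\qquad
\eta=\sqrt\sigma/\alpha,\\
\rho=1-\tfrac12(1-r^2)(1-\sigma).
\end{gather*}
In this notation, the hypothesis of \cite{ROKA} reads as follows.

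\begin{assum}\label{as}
$0<r<1$ and $\displaystyle\alpha>\frac{\mu\sqrt{2(1+7r^2)}}{1-r^2}$.
\end{assum}

In particular, $\mu>0$ and $0<\rho<1$. Since $2(1+7r^2)\ge(1+r)^2$, we have $\alpha>\mu/(1-r)\ge1$. Hence
\begin{equation}
\mu\eta<(1-r)\sqrt\sigma,\qquad \eta<1. \label{eq:key}
\end{equation}

\begin{definition}[Event-Triggering Condition]\label{def}
The instant $k_{l+1}$ is the first $k>k_l$ with $|\hat G[k_l]-\hat G[k]|>\eta|\hat G[k]|$. If there is none, $k_{l+1}=\infty$.
\end{definition}

The error is reset to zero at each event, so
\begin{equation}
|e[k]|\le\eta|\hat G[k]|\quad\text{for all }k\ge0. \label{eq:e}
\end{equation}

\subsection{Average Closed-Loop System}

The average system of \cite{ROKA} is
\begin{align}
\hat G_\av[k+1]&=(1-\mu)\hat G_\av[k]-\mu e_\av[k], \label{eq:av}\\
e_\av[k]&=\hat G_\av[k_l]-\hat G_\av[k],\quad k_l\le k<k_{l+1}. \label{eq:eav}
\end{align}
It has its own triggering instants, obtained by applying Definition~\ref{def} to $\hat G_\av$. Thus $|e_\av|\le\eta|\hat G_\av|$. The state $\tilde\theta_\av$ is a fixed nonzero multiple of $\hat G_\av$.\footnote{Averaging \eqref{eq:G} gives $\hat G_\av=\frac12a^2H^*\tilde\theta_\av$, while \cite[Eq.~(41)]{ROKA} has the factor $H^*$. The value of the factor is not used here.}

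\section{Stability Analysis}

Theorem~\ref{thm} follows the order of the three assertions in \cite[Theorem~1]{ROKA}. The remainder in the second is measured by
\[
d[k]=a+\epsilon+\eta\min\{1/a,\;a\epsilon k\}.
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold.

(i) The origin of the average system is globally exponentially stable, with
\[
|\hat G_\av[k]|\le\rho^{k/2}|\hat G_\av[0]|,\qquad
|\tilde\theta_\av[k]|\le\rho^{k/2}|\tilde\theta_\av[0]|.
\]

(ii) For every $R>0$ there is $d_0>0$, depending only on $Q^*,H^*,K,\omega,R$, with the following property. If $|\theta[0]-\theta^*|\le R$, then the loop \eqref{eq:theta}--\eqref{eq:loop} with Definition~\ref{def} satisfies
\begin{align}
|\theta[k]-\theta^*|&\le\rho^{k/2}|\theta[0]-\theta^*|+\Oh(d[k]),
\label{eq:b1}\\
|y[k]-Q^*|&\le2\rho^{k}|y[0]-Q^*|+\Oh(d[k]^2) \label{eq:b2}
\end{align}
whenever $d[k]\le d_0$. In particular, for any fixed $L>0$ and sufficiently small $a,\epsilon$, these bounds hold with remainders $\Oh(a+\epsilon)$ and $\Oh(a^2+\epsilon^2)$
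\begin{itemize}
\item[(a)] for $0\le k\le L/\epsilon$, with no further condition on $\eta$;
\item[(b)] for all $k\ge0$, if $\eta\le La^2$.
\end{itemize}

(iii) The triggering instants of the average system satisfy
\[
k_{l+1}-k_l\ge k^*:=1+\Big\lfloor\frac{\eta}{(1+\eta)\mu}\Big\rfloor.
\]
\end{theorem}

\begin{proof}
Part A establishes (i) and (ii), and Part B establishes (iii).

\begin{flushleft}
\underline{\it A. Practical Asymptotic Stability}
\end{flushleft}

\emph{The average system.} By \eqref{eq:av}, $|\hat G_\av[k+1]|\le(r+\mu\eta)|\hat G_\av[k]|$. By \eqref{eq:key} and convexity of the square,
\begin{align}
(r+\mu\eta)^2&\le\big(r+(1-r)\sqrt\sigma\big)^2\le r+(1-r)\sigma\nonumber\\
&=1-(1-r)(1-\sigma)\le\rho. \label{eq:rate}
\end{align}
This proves (i).

\emph{The actual loop.} Take $d_0\le1$ so small that $a+\epsilon\le d_0$ implies $\mu\le1$ and $\omega\epsilon\le\pi/2$. Write $x=\tilde\theta$, and define $b,c$ by $b[0]=c[0]=0$ and
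\[
\Delta b=\epsilon Kas,\qquad
\Delta c=\mu(1-2s^2)=\mu\cos(2\omega\epsilon k).
\]
By \eqref{eq:geom}, $b=\Oh(a)$ and $c=\Oh(a^2)$. The new variable is
\begin{equation}
w=x+b\,p(x)+\tfrac12b^2p(x)p'(x)-cx. \label{eq:w}
\end{equation}

Consider a step at which $|x|\le R+1$. Then $w=x+\Oh(a)$ and $\hat G=\Oh(a)$, and \eqref{eq:G}, \eqref{eq:loop} and \eqref{eq:e} give
\begin{equation}
\Delta x+p\,\Delta b=-2\mu s^2x+\Oh(\epsilon a^3+\epsilon a\eta).
\label{eq:dx}
\end{equation}
The partial derivatives of the polynomial \eqref{eq:w} with respect to $x$, $b$ and $c$ are
\[
1+bp'+\Oh(a^2),\qquad (1+bp')p,\qquad -x.
\]
Its second derivatives are bounded on bounded sets, and $\Delta x$, $\Delta b$ and $\Delta c$ are all $\Oh(\epsilon a)$. Taylor's formula and \eqref{eq:dx} therefore yield
\begin{align*}
\Delta w&=(1+bp')(\Delta x+p\,\Delta b)-x\,\Delta c
 +\Oh(\epsilon a^3+\epsilon^2a^2)\\
&=-\mu x+\Oh(\epsilon a^3+\epsilon^2a^2+\epsilon a\eta)\\
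&=-\mu w+\mu\,\Oh(a+\epsilon+\eta/a).
\end{align*}

Suppose that $|x[j]|\le R+1$ for all $j<k$. We solve this recursion using $w[0]=x[0]$ and $\mu\sum_{j<k}(1-\mu)^j\le\min\{1,\mu k\}$. Since $|x[k]|\le R+1+\Oh(\epsilon a)$, we still have $w[k]=x[k]+\Oh(a)$, and so
\begin{equation}
\big|x[k]-(1-\mu)^kx[0]\big|\le C\,d[k], \label{eq:track}
\end{equation}
where $C$ depends only on $Q^*,H^*,K,\omega,R$. Decrease $d_0$ so that $Cd_0\le1$. If $d[k]\le d_0$, then \eqref{eq:track} gives $|x[k]|\le R+1$. As $d$ is nondecreasing, induction proves \eqref{eq:track} for every $k$ with $d[k]\le d_0$.

Now $x[0]=\theta[0]-\theta^*$, and $1-\mu=r\le\sqrt\rho$ by \eqref{eq:rate}. Thus \eqref{eq:theta} and \eqref{eq:track} give \eqref{eq:b1}. Squaring and using \eqref{eq:y} with $(u+v)^2\le2u^2+2v^2$ gives \eqref{eq:b2}. In both cases (a) and (b), $d[k]\le(1+L)a+\epsilon$. This proves (ii).

\begin{flushleft}
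\underline{\it B. Avoidance of Zeno-Like Behavior}
\end{flushleft}

As in \cite{ROKA}, substituting \eqref{eq:eav} into \eqref{eq:av} gives $\Delta\hat G_\av[k]=-\mu\hat G_\av[k_l]$ until the next event. If $\hat G_\av[k_l]=0$, no further event occurs. Otherwise, a next event at $k_l+j$ requires $j\mu>\eta|1-j\mu|\ge\eta(1-j\mu)$, whence $j\ge k^*$.
\end{proof}

With the other parameters fixed, $k^*\to\infty$ as $\epsilon\to0$. For the actual trigger, the trivial bound of one step is the best possible in general: $\hat G[0]=0$ and $\eta<1$ force $k_1=1$ whenever $\hat G[1]\ne0$.

\section{A Counterexample}\label{sec:counter}

To see that the restrictions in (a) and (b) cannot both be dropped, consider
\begin{equation}
\begin{gathered}
Q^*=H^*=K=\omega=1,\\
\alpha=2,\qquad \sigma=4(1-1/\sqrt3)^2\approx0.71.
\end{gathered}\label{eq:data}
\end{equation}
For $0<\mu<1$, Assumption~\ref{as} reduces to $(1-r)(1+5r)>0$, so it holds. We choose a dither period with an odd number of samples. The two half-waves are then sampled differently, and the held signal acquires a mean of order $a$. This overwhelms the gradient term, which has order $a^2$. The mean is lost when $e$ is replaced by $e_\av$.

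\begin{proposition}\label{prop}
For the data \eqref{eq:data} there is a sequence $\epsilon_n\to0$ with the following property. For every $R>0$ there are $a_0>0$ and $n_0$ such that, whenever $0<a\le a_0$ and $n\ge n_0$, the solution of \eqref{eq:G}--\eqref{eq:loop} with Definition~\ref{def}, $\epsilon=\epsilon_n$ and $\tilde\theta[0]=0$ leaves $[-R,R]$.
\end{proposition}

This solution starts at the optimizer. Thus neither \eqref{eq:b1} with remainder $\Oh(a+\epsilon)$ nor \eqref{eq:b2} with remainder $\Oh(a^2+\epsilon^2)$ holds for all $k$. This remains so if the permitted size of $\epsilon$ depends on $a$.

\begin{proof}
Put $\beta=1/(1-\eta)=\sqrt3$ and $\gamma=1+\eta$.

\begin{flushleft}
\underline{\it A. Choice of the Step Sizes}
\end{flushleft}

For $\nu\in\{1,\frac12\}$, let $t_0=\nu$, and let $t_{m+1}$ be the least element of $\nu+\mathbb Z$ exceeding $\beta t_m$. Since $0<t_{m+1}-\beta t_m\le1$, the limit $\kappa_\nu=\lim t_m\beta^{-m}$ exists, and
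\[
t_4\le\beta^4\kappa_\nu\le t_4+1/(\beta-1)<t_4+1.4.
\]
The two sequences begin with $1,2,4,7,13$ and with $0.5$, $1.5$, $3.5$, $6.5$, $11.5$. Hence $\lambda=\kappa_{1/2}/\kappa_1$ lies in $(1/\beta,1)$.

For $0<z<1$, consider the staircase function on $(0,\pi)$ that rises to $z\beta^{-j}$ at $\arcsin(z\beta^{-j})$ for $j\ge0$, and drops to $z\gamma^{-j}$ at $\pi-\arcsin(z\gamma^{-j})$ for $j\ge1$. Summing over its jumps gives its area,
\begin{align*}
A(z)=\pi z&-\eta z\sum_{j\ge0}\beta^{-j}\arcsin(z\beta^{-j})\\
&-\eta z\sum_{j\ge1}\gamma^{-j}\arcsin(z\gamma^{-j}).
\end{align*}
The function $A(z)+\eta z\arcsin z$ has a bounded derivative on $(0,1)$. So the derivative of $A(z)-A(\lambda z)$ tends to $-\infty$ as $z\uparrow1$. We may therefore fix $z_1$ and $z_{1/2}=\lambda z_1$, both in $(1/\beta,1)$, such that
\[
B:=A(z_1)-A(z_{1/2})\ne0.
\]
Let $N_n$ be an odd integer nearest to $2\pi\kappa_1\beta^n/z_1$, and set $\epsilon_n=2\pi/N_n$. Then $\kappa_\nu\epsilon_n\beta^n\to z_\nu$ for both values of $\nu$.

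\begin{flushleft}
\underline{\it B. Drift over One Period}
\end{flushleft}

Suppose that $x=\tilde\theta$ stays in $[-R,R]$. All limits below are taken as $(a,1/n)\to(0,0)$, and are uniform over the periods.

Write $\hat G=asv$, where $v=p(x)+asx+\frac12a^2s^2$. For small $a$ we have $v\ge\frac12$, and $\Delta v=\Oh(a\epsilon)$. Consider a period starting at a multiple of $N_n$, and let $v_0$ be the initial value of $v$. On this period, $g=|\hat G|/(av_0)$ satisfies
\begin{equation}
g=(1+\Oh(a))|s|,\qquad |\Delta g|\le2\epsilon. \label{eq:g}
\end{equation}
Measured from the start of a half-wave, its nonzero samples have phases $\epsilon t$ with $t=\nu,\nu+1,\dots$. Here $\nu=1$ for the positive half-wave and $\nu=\frac12$ for the negative one.

By \eqref{eq:e}, the held value has the sign of $\hat G$ and vanishes with it. So the first nonzero sample of each half-wave is an event. After that, if $\ell$ is the held value of $g$, an event occurs exactly when $g>\beta\ell$ (upward) or $g<\ell/\gamma$ (downward). By \eqref{eq:g}, downward events occur only after the crest of $|s|$, and no upward event follows them within the half-wave.

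Let $\ell_0$ be the first level and $\ell_1<\ell_2<\cdots$ the upward levels. For fixed $t$ we have $g/\epsilon\to t$. There are no ties in this limit, because $\beta t_m$ is irrational. Hence $\ell_M/\epsilon\to t_M$ for each fixed $M$. Also $0<\ell_{m+1}-\beta\ell_m\le2\epsilon$ by \eqref{eq:g}, so
\[
0\le\frac{\ell_m}{\epsilon\beta^m}-\frac{\ell_M}{\epsilon\beta^M}
\le\frac{2\beta^{-M}}{\beta-1}\qquad(m\ge M).
\]
Taking $M$ large shows that
\begin{equation}
\ell_m=(1+o(1))\,z_\nu\beta^{m-n}\quad\text{when also }m\to\infty.
\label{eq:levels}
\end{equation}

Since $g\to1$ at the crest, the highest level lies between $1/\beta-o(1)$ and $1+o(1)$. As $1/\beta<z_\nu<1$, \eqref{eq:levels} forces its index to be $n$. Thus $\ell_{n-j}\to z_\nu\beta^{-j}$ for each $j\ge0$. These levels are reached before the crest, because their thresholds have limits below $1$.

Each downward level is within $2\epsilon$ of the preceding level divided by $\gamma$, and $g=\Oh(\epsilon)$ at the end of the half-wave. So, for each fixed $j\ge1$, the $j$th downward level eventually exists and tends to $z_\nu\gamma^{-j}$.

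By \eqref{eq:g}, the phases of all these events tend to the jump points of the staircase with $z=z_\nu$. The held value of $g$ therefore converges to that staircase, boundedly and almost everywhere. Consequently, $\epsilon$ times its sum over the half-wave tends to $A(z_\nu)$.

By \eqref{eq:loop}, the change in $x$ over the period is $-av_0(B+o(1))$. For small $a$ and large $n$, every period thus moves $x$ by at least $a|B|/4$ in the same direction. This contradicts $|x|\le R$.
\end{proof}

\section{Conclusions}

The average system of \cite{ROKA} is a one-step contraction, and the substitution \eqref{eq:w} reduces the actual loop to a stable linear recursion with a bounded perturbation. For small $a$ and $\epsilon$, this gives the estimates of \cite{ROKA} on bounded intervals of $\epsilon k$, and for all $k$ when $\sqrt\sigma/\alpha=\Oh(a^2)$. Assumption~\ref{as} alone does not give them for all $k$.

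We have not shown that the order $a^2$ is optimal. The largest order of threshold that preserves an $\Oh(a+\epsilon)$ residual on the infinite horizon remains to be determined.

\end{document}
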